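# Detecting Influence While Learning Recommendations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When a user's interests change, a recommendation system (RS) may have caused the change or may only be following it. We determine when the two can be told apart from one user's sessions. We use the model of Meshram, Manjunath and Karamchandani with a known, regularly decreasing influence rate $b(s)$, and let the user's intrinsic interests drift in an unknown way. If $\sum b(s)^{4/3}=\infty$, the log of any learner that reacts only to clicks reveals the influence, with no experiment.**

**Suppose also that the payoff falls at least quadratically away from its maximum and that the RS can steer some topic. For nonincreasing $g$ with $b^{2/3}\le g\le1$, detection is then possible with regret $O(g(s))$ in session $s$ if and only if $\sum b(s)^{2/3}g(s)=\infty$. Under these assumptions, rates of order $s^{-\gamma}$ fall into three regimes. Logs suffice for $\gamma\le3/4$, detection requires cumulative regret with exponent $2\gamma/3$ for $3/4<\gamma\le3/2$, and no policy can detect influence for $\gamma>3/2$.**

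## I. Introduction

A personalised recommendation system (RS) shows what it believes the user wants, and the user may come to want what is shown. Interests also change for reasons unrelated to the RS. In both cases the log shows interests and recommendations moving together. In this paper we ask whether the RS can find out which case it is in, and what it must give up to do so.

We start from the model of Meshram, Manjunath and Karamchandani [1]. In each session the user rejects websites until one shows the desired topic. The topics seen along the way then move the interest profile by a step of size $b(s)$. The authors of [1] observe that log studies had measured changes of interest without addressing their cause. They leave the validation of influence open, and expect it to need designed experiments.

We make one main change to their model: the intrinsic interests may vary arbitrarily with time. A test must rarely raise an alarm on any user who ignores the recommendations, and must eventually raise one on every influenced user. Regret is measured against the best strategy for the user's current interests. For a known rate $b(s)=b_0/(1+s^\gamma)$, our results are as follows.

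1. If $0<\gamma\le3/4$, no experiment is needed. For every learner that reacts only to clicks, the random content of the pages reveals the influence.
2. Let $3/4<\gamma\le3/2$. If the payoff falls at least quadratically away from its maximum, no policy with cumulative regret $O(S^\varrho)$, $\varrho<2\gamma/3$, can detect influence. This includes every policy with regret $O(\sqrt S)$. If the RS can also steer some topic, regret $O(S^{2\gamma/3})$ suffices.
3. If $\gamma>3/2$, no policy can distinguish influenced users from rigid ones, even when the intrinsic interests are constant.

The lower bound in the second regime rests on one idea. An RS with low regret is nearly a function of the user's interests. An uninfluenced user can therefore predict what such an RS would do to her, and drift that way unaided. Only the departures of the RS from this prediction, and the noise in its pages, carry evidence.

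Section II sets up the problem. Section III gives the tests, and Section IV gives the matching lower bounds.

### A. Literature Survey

The consequences of an assumed influence law are studied in [1]–[3]. The closest work on detection is by Cheng, Hardt and Mendler-Dünner [4]. They identify the effect of a platform from observational data, with an observed state, independent shocks and independent trajectories. Here the state is hidden, the drift is arbitrary, and there is one trajectory. That feedback can destroy identifiability is classical [5].

Experiments on a single unit with carryover are analyzed by Hu and Wager [6] under geometric mixing, by Liang and Recht [7] for linear systems with oblivious disturbances, and by Liu and Zhong [8] through randomization tests. These works use treatments randomized by design. A design that waits for our user to settle needs periods of order $1/b$, whereas our optimal tests use periods of order $b^{-2/3}$. Sahu and Wells [9] obtain a tradeoff between regret and precision for current effects in nonstationary bandits. We know of no earlier characterization of the regret needed to detect an effect on the evolution of interests.

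Several of our tools are standard. We condition on outcomes as in conditional randomization tests [10], accumulate evidence with test supermartingales [11], and compare processes through conditional Hellinger distances [12].

## II. Model, Notation, and the Detection Problem

There are $M\ge2$ websites and $N\ge2$ topics. In session $s$ the user seeks a topic $n(s)$ drawn from the interest profile $\theta(s)$. The RS uses a strategy
$$x(s)\in\mathcal D_\epsilon=\Big\{x:\sum_m x_m=1,\ x_m\ge\epsilon\Big\},\qquad 0<\epsilon<1/M.$$
In each trial it draws a website $m$ from $x(s)$. The page shows each topic $k$ independently with known probability $p_{m,k}\in(0,1)$; let $P=[p_{m,k}]$. The session ends at the first page that shows $n(s)$. Let $T(s)$ be the number of trials and $\chi_k(s)$ the number of pages that showed topic $k$. Thus $\chi_{n(s)}(s)=1$.

With rewards $r_m$, cost exponent $\kappa\ge1$ and $\rho_n=\sum_mx_mp_{m,n}$, the expected payoff is
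$$F(x,\theta)=\sum_n\theta_nF_n(x),\qquad F_n(x)=\frac{\sum_mr_mx_mp_{m,n}}{\rho_n}-\mathbb E[T^\kappa\mid n].\tag{1}$$
Each $F_n$ is smooth. The *regret* in session $s$ is $\Delta(s)=\max_xF(x,\theta(s))-F(x(s),\theta(s))$.

Each topic has an influence factor $\beta_k>1$. It is of type A, with $\phi_k(i)=\beta_k^{-i}$, or of type B, with $\phi_k(i)=1-\beta_k^{-i}$. Define
$$\omega_k(\chi,\xi)=\frac{\xi_k\phi_k(\chi_k)}{\sum_i\xi_i\phi_i(\chi_i)}.\tag{2}$$
Fix a susceptibility $\eta\in(0,1]$ and a compact subset $\Xi$ of the open probability simplex, with nonempty relative interior. An *influenced user* is given by arbitrary points $\theta(1),\xi(1),\xi(2),\ldots$ of $\Xi$, and follows
$$\theta(s+1)=(1-b(s))\theta(s)+b(s)w(s),\qquad w(s)=(1-\eta)\xi(s)+\eta\,\omega(\chi(s),\xi(s)).\tag{3}$$
The model of [1] has $\eta=1$ and constant $\xi$.

An *uninfluenced user* is any random topic sequence $(n(s))$ that is independent of the randomization used by the RS and the websites.

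The *record* of a session lists the sought topic, the websites and the topics on their pages. A *policy* chooses $x(s)$ from a random seed and the earlier records. The seed and the records form the *log*. A policy is *click-based* if it uses only the seed, the sought topics and the sequences of websites tried. The algorithm of [1] is click-based.

A *test of level $\alpha$* is a stopping time $\tau$ of the log such that $\Pr(\tau<\infty)\le\alpha$ for every uninfluenced user. For a given policy, let
$$\pi(\alpha,S)=\sup_{\tau\text{ of level }\alpha}\ \inf_{\text{influenced users}}\Pr(\tau\le S),$$
and define $\pi(\alpha,\infty)$ using $\{\tau<\infty\}$. Influence is *detectable* if $\pi(\alpha,\infty)=1$ for every $\alpha\in(0,1)$. It is *undetectable* if $\pi(\alpha,\infty)\to0$ as $\alpha\to0$.

Throughout, $0<b(s)\le1/2$ is known and $\ell(s):=b(s)^{-2/3}$. Each result says which of the following assumptions it uses.

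- **(B)** $0\le\ell(s+1)-\ell(s)\le K$ for all $s$.
- **(G)** For some $\mu>0$ and every $\theta$, there is $\lambda(\theta)\in\mathcal D_\epsilon$ with $F(\lambda(\theta),\theta)-F(x,\theta)\ge\mu\|x-\lambda(\theta)\|^2$ for all $x\in\mathcal D_\epsilon$.
- **(E)** There are strategies $x^+,x^-$ and $c_E>0$ with $W_{n,1}(x^+,\xi)-W_{n,1}(x^-,\xi)\ge c_E$ for all $n$ and $\xi\in\Xi$.

Here $W_{n,k}(x,\xi)$ is the mean of $\omega_k(\chi,\xi)$ in a session with strategy $x$ and sought topic $n$. So (E) says that the RS can steer topic 1. Assumption (B) covers constant rates and the rates $b_0/(1+s^\gamma)$ with $b_0\le1$ and $0<\gamma\le3/2$.

*Lemma 1:* For almost every $P$, (G) holds whenever the rewards are sufficiently close to one another. If all topics have the same type, (E) holds on a nonempty open set of matrices $P$.

*Proof:* See Appendix A. ∎

We write $c,C$ for positive constants that may depend on $P,r,\kappa,\epsilon,\phi,\Xi$ and the constants in the assumptions. In finite-horizon bounds they do not depend on $\eta,\alpha,S$, the policy or the user.

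We record three simple facts. First, the first page shows every topic with probability at least $c$. Hence there is $c_0>0$ that bounds from below all entries of $W$ and of the points of $\Xi$.

Second, $W$ is Lipschitz in $x$, uniformly in $\xi$. To see this, couple two sessions trial by trial and use $\mathbb ET\le C$.

Third, let $\Theta$ be the set of profiles with all entries at least $c_0/2$. Define $\tilde\theta(1)=0$ and
$$\tilde\theta(s+1)=(1-b(s))\tilde\theta(s)+b(s)\big(w(s)-\mathbb E[w(s)\mid\text{past}]\big).$$
All entries of $\theta-\tilde\theta$ are at least $c_0$. With $\sigma^2(s)=\mathbb E\|\tilde\theta(s)\|^2$, this gives
$$\Pr(\theta(s)\notin\Theta)\le C\sigma^2(s),\qquad (1-b(s))^2\sigma^2(s)\le\sigma^2(s+1)\le(1-b(s))\sigma^2(s)+C\eta^2b(s)^2.\tag{4}$$

## III. Online Tests for Influence

Assume (B) and fix a small $\delta\in(0,1/6]$. Let $t_1$ be the first $s$ with $\delta\ell(s)\ge1$, and put
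$$L_j=\lfloor\delta\ell(t_j)\rfloor,\qquad t_{j+1}=t_j+3L_j,\qquad b_j=b(t_j).$$
Block $j$ starts at $t_j$ and consists of three windows of $L_j$ sessions. Let $\mathcal F_j$ be the history before it. Within the block,
$$cb_j\le b(s)\le b_j,\qquad b_jL_j^{3/2}\le\delta,\qquad \prod_s(1-b(s))\ge\tfrac12,\tag{5}$$
where $c$ does not depend on $\delta$.

Let $Y(s)=\mathbf 1\{n(s)=1\}$. We measure the change of interest in topic 1 by
$$V_j=L_j^{-1/2}\Big(\sum_{\text{third window}}Y(s)-\sum_{\text{first window}}Y(s)\Big).$$
For an influenced user, $V_j$ is a normalized sum of bounded martingale differences plus a term of size at most $2b_jL_j^{3/2}\le1$. So its conditional moments of each fixed order are bounded.

Both tests correlate $V_j$ with a random exposure $X_j$ in the second window. The score of block $j$ is
$$U_j=k_jX_jV_j-\tfrac12k_j^2V_j^2,\tag{6}$$
with deterministic $k_j\in[0,1]$. The alarm is raised once $\sum_jU_j\ge\log(1/\alpha)$.

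*Lemma 2:* Suppose $\mathbb E[U_j\mid\mathcal F_j]\ge c\nu_j-f_j$ and $\mathbb E[U_j^2\mid\mathcal F_j]\le C\nu_j$, with $\nu_j$ deterministic and $f_j\ge0$. The probability of no alarm in the first $J$ blocks is at most
$$C\,\frac{1+\log(1/\alpha)+\sum_{j\le J}\mathbb Ef_j}{\sum_{j\le J}\nu_j}.$$

*Proof:* Let $\nu=\sum_{j\le J}\nu_j$. We may assume $c\nu\ge3\log(1/\alpha)$. If there is no alarm, then either $\sum f_j\ge c\nu/3$ or $\sum(U_j-\mathbb E[U_j\mid\mathcal F_j])\le-c\nu/3$. Apply the Markov and Chebyshev inequalities. ∎

### A. Testing from the Log

Let $A(s)$ indicate that the first page of session $s$ shows topic 1, and let $m$ be its website. Define
$$Z(s)=\mathbf 1\{n(s)\ne1\}\,(A(s)-p_{m,1}),\qquad X_j=\pm L_j^{-1/2}\sum_{\text{second window}}Z(s).$$
The sign is $+$ if topic 1 is of type B, and $-$ otherwise. The learner sees the effect of these exposures through later clicks and could react to it. The next lemma shows that it cannot cancel the effect within a block.

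*Lemma 3:* For all sufficiently small $\delta$, every click-based policy and every influenced user satisfy $\mathbb E[X_jV_j\mid\mathcal F_j]\ge c\eta b_jL_j$ on the event $\theta(t_j)\in\Theta$.

*Proof:* See Appendix B. ∎

*Theorem 1:* Assume (B). For every click-based policy there is a test of level $\alpha$ such that, for every influenced user and every $S$,
$$\Pr(\tau>S)\le C\,\frac{1+\log(1/\alpha)+\eta^2\sum_{s\le S}b(s)^2}{\eta^2\sum_{s\le S}b(s)^{4/3}}.\tag{7}$$
In particular, influence is detectable if $b(s)\to0$ and $\sum b(s)^{4/3}=\infty$.

*Proof:* For an uninfluenced user, condition on the whole topic sequence. Then the $V_j$ are constants and the $Z(s)$ are martingale differences bounded by 1. By Hoeffding's lemma, $\exp(\sum_{j\le J}U_j)$ is a supermartingale. The maximal inequality gives level $\alpha$.

For an influenced user, fix $\delta$ as in Lemma 3. Take $k_j$ to be a small constant times $\eta b_jL_j$. The variables $X_j$ and $V_j$ have bounded conditional fourth moments. So Lemma 2 applies with
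$$\nu_j=(\eta b_jL_j)^2,\qquad f_j=Ck_j\mathbf 1\{\theta(t_j)\notin\Theta\}.$$
By (4) and (5), $\sigma^2(s)\ge\sigma^2(t_j)/4$ in block $j$. Summing over the blocks completed by $S$, and telescoping (4),
$$\sum_j\mathbb Ef_j\le C\sum_{s\le S}b(s)\sigma^2(s)\le C\eta^2\sum_{s\le S}b(s)^2.$$

Finally, $\nu_j\ge c\eta^2\sum_{s\in\text{block }j}b(s)^{4/3}$. An incomplete block contributes at most 1 to $\sum b^{4/3}$, and $b^{4/3}\le b^2/\delta$ before $t_1$. If these omitted sessions carry more than half of $\sum_{s\le S} b^{4/3}$, then (7) is trivial for large $C$. Otherwise it follows from Lemma 2. ∎

### B. Testing with Experiments

*Theorem 2:* Assume (B) and (E), and let $g(s)\in(0,1]$ be nonincreasing. Any policy can be overridden, with probability at most $g(s)$ in session $s$, so that some test of level $\alpha$ satisfies (7) with denominator $\eta^2\sum_{s\le S}b(s)^{2/3}g(s)$.

*Proof:* Select block $j$ independently with probability $g(t_{j+1})$. In a selected block, toss a fresh fair coin $X_j=\pm1$, and use the corresponding strategy $x^\pm$ throughout the second and third windows. Use the score (6) in selected blocks and $U_j=0$ in the others. The level is $\alpha$ by the same conditioning as before.

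Condition on the history up to the second window of a selected block. Let $\bar\theta^\pm(t)$ be the mean profiles under the two coins, and let $d=\bar\theta^+-\bar\theta^-$. Then $d$ starts at 0 and
$$d(t+1)=(1-b(t))d(t)+\eta b(t)\big(\bar\theta^+(t)W(x^+,\xi(t))-\bar\theta^-(t)W(x^-,\xi(t))\big).$$
Thus $\|d\|_1\le4\eta\delta$ in the block. By (E),
$$d_1(t+1)\ge d_1(t)+b(t)(\eta c_E-2\|d(t)\|_1).$$
For $\delta\le c_E/16$ we get $d_1\ge c\eta b_jL_j$ in the third window. Hence $X_jV_j$ has conditional mean at least $c\eta b_jL_j^{3/2}\ge c\eta$.

Take $k_j$ to be a small constant times $\eta$. Lemma 2 applies with $\nu_j=\eta^2g(t_{j+1})$ and $f_j=0$. Now $g(t_{j+1})$ is at least the sum of $b^{2/3}g$ over block $j+1$. The first block contributes at most 1 to $\sum b^{2/3}g$, and $b^{2/3}\le b^2/\delta^2$ before $t_1$. Conclude as in Theorem 1. ∎

*Remark 1:* For detectability, $\eta$, $\phi$ and $\Xi$ need not be known. Run the tests for all dyadic values of the tuning constants and for both signs, at levels that sum to $\alpha$.

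When the intrinsic interests are known, logs suffice for a wider range of rates.

*Proposition 1:* Let $b(s)=b_0/(1+s^\gamma)$ with $0<\gamma\le1$. Restrict the influenced users to one known sequence $\xi(\cdot)$, with $\eta$ and $\phi$ known. Then influence is detectable under every click-based policy.

*Proof:* See Appendix C. ∎

Thus a fully specified instance of the model of [1], with such a rate, needs no experiment. We show next that unknown drift changes this conclusion.

## IV. On the Regret Needed to Detect Influence

A *reference rule* $\Lambda$ maps each sequence of profiles $\theta(\cdot)$ to strategies $\Lambda_s(\theta)\in\mathcal D_\epsilon$. We require that, for some $\Gamma$ and all $S,\theta,\theta'$,
$$\sum_{s\le S}\|\Lambda_s(\theta)-\Lambda_s(\theta')\|^2\le\Gamma\sum_{s\le S}\|\theta(s)-\theta'(s)\|^2.\tag{8}$$
In particular, $\Lambda_s$ depends only on $\theta(1),\ldots,\theta(s)$.

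*Theorem 3:* Assume (B). For any policy and any reference rule, let
$$I_S=\sum_{s\le S}b(s)^{4/3}+\sup_{\text{influenced users}}\ \sum_{s\le S}b(s)^{2/3}\,\mathbb E\|x(s)-\Lambda_s(\theta)\|^2.$$
Then $\pi(\alpha,S)\le\alpha+C\eta\sqrt{I_S}$, where $C$ may also depend on $\Gamma$. If $I_\infty<\infty$, influence is undetectable.

The policy may be fully adaptive and need not be click-based. The proof uses two lemmas. The first is a version of a standard Hellinger bound [12].

*Lemma 4:* Let $\mathbb P,\mathbb Q$ be laws of a finite sequence, with conditional densities $p_i,q_i$ given the past. Put $\mathcal L_i=\prod_{k\le i}q_k/p_k$ and $h_i=\frac12\int(\sqrt{p_i}-\sqrt{q_i})^2$. For every event $A$,
$$\mathbb P(A)-\mathbb Q(A)\le4\sqrt D,\qquad D:=\mathbb E_{\mathbb P}\sum_ih_i\mathbf 1\{\mathcal L_{i-1}>0\}.$$

*Proof:* See Appendix D. ∎

For $z\in\mathbb R^N$ with $\sum z_k=0$, write $\xi[z]=(e^{z_k}/\sum_ie^{z_i})_k$. Fix an open ball $O$ of such $z$ with $\xi[\bar O]\subset\Xi$. The *prior* is the law on $O$ with density proportional to $\operatorname{dist}(z,\partial O)^2$.

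*Lemma 5:* Let $\chi$ have any mixture of session laws, and let $\Phi(z)=(1-\eta)\xi[z]+\eta\,\mathbb E\,\omega(\chi,\xi[z])$. On $\bar O$,
$$c\|z-z'\|\le\|\Phi(z)-\Phi(z')\|\le C\|z-z'\|.$$
If $z$ has the prior law, the density $f$ of $\Phi(z)$ satisfies $\int(\sqrt{f(y-v)}-\sqrt{f(y)})^2dy\le C\|v\|^2$ whenever $\sum v_k=0$.

*Proof:* See Appendix E. ∎

*Proof of Theorem 3:* We use new blocks, with $t_1=1$, $L_j=\lfloor\ell(t_j)\rfloor$ and $t_{j+1}=t_j+L_j$. Write
$$b(t,s)=b(t)\prod_{t<i<s}(1-b(i)),\qquad B_j=\sum_{t\in\text{block }j}b(t,t_{j+1})=1-\prod_{t\in\text{block }j}(1-b(t)).$$
By (B), up to constant factors, $L_{j+1}\asymp L_j$ and $B_j\asymp L_j^{-1/2}$. In block $j$ we also have $\ell(s)\asymp L_j$ and $b(s)\asymp L_j^{-3/2}$.

*1) The two users.* Fix $\theta(1)\in\Xi$. Under $\mathbb P$ the user is influenced, with $\xi(s)=\xi[z_j]$ in block $j$. The $z_j$ are independent draws from the prior.

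Under $\mathbb Q$ the user draws $n(s)$ from a profile $\hat\theta(s)$, where $\hat\theta(1)=\theta(1)$. At the start of block $j$ she freezes her path, setting $\hat\theta^j(t)=\hat\theta(\min(t,t_j))$. For $s$ in the block she predicts the strategy $\bar x(s)=\Lambda_s(\hat\theta^j)$. She then draws $z_j'$ from the prior and follows
$$\hat\theta(s+1)=(1-b(s))\hat\theta(s)+b(s)H_s(z_j'),\qquad H_s(z)=(1-\eta)\xi[z]+\eta\,\hat\theta(t_j)W(\bar x(s),\xi[z]).\tag{9}$$
Her path is a function of the $z_j'$ alone, so she is uninfluenced. All entries of $\hat\theta$ are at least $c_0$. Lemma 5 applies to each $H_s$ and to their average
$$\Phi_j=B_j^{-1}\sum_{t\in\text{block }j}b(t,t_{j+1})H_t.$$

*2) An enlarged log.* We insert a variable $y_j$ in the log before block $j$. Under $\mathbb Q$, let $y_j=\Phi_j(z_j')$. Under $\mathbb P$, with $e=\theta-\hat\theta$, define recursively
$$y_j=\Phi_j(z_j)+v_j,\qquad v_j=\frac{1-B_j}{B_j}\,e(t_j),\qquad z_j'=\Phi_j^{-1}(y_j),\tag{10}$$
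and continue $\hat\theta$ by (9). If $y_j\notin\Phi_j(O)$, take $z_j'$ to be the centre of $O$.

Let $G_j$ be the event that this exception has not occurred in blocks $1,\ldots,j$. Once it occurs the likelihood ratio is zero, and Lemma 4 ignores all later steps.

Under $\mathbb P$, the enlarged history determines $z_j=\Phi_j^{-1}(y_j-v_j)$, and hence both profiles. The two conditional densities of $y_j$ differ by the shift $v_j$. Given the sought topic, the rest of a record has the same law under both measures. Therefore, up to session $S$,
$$D\le C\sum_{j:\,t_{j+1}\le S}\mathbb E\big[\|v_{j+1}\|^2;G_j\big]+C\sum_j\ \sum_{s\in\text{block }j,\ s\le S}\mathbb E\big[\|e(s)\|^2;G_j\big].\tag{11}$$
Here $v_1=0$, and expectations are under $\mathbb P$.

*3) The error in a block.* For $t_j\le s\le t_{j+1}$, let
$$u_j(s)=\sum_{t_j\le t<s}b(t,s)\big(w(t)-H_t(z_j)\big).$$
Subtracting (9) from (3) gives
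$$e(t_{j+1})=(1-B_j)e(t_j)+B_j\big(\Phi_j(z_j)-\Phi_j(z_j')\big)+u_j(t_{j+1}).$$
On $G_j$ the first two terms cancel, by (10). Lemma 5 also gives $\|H_t(z_j)-H_t(z_j')\|\le C\|v_j\|$. Hence, on $G_j$,
$$e(t_{j+1})=u_j(t_{j+1}),\qquad \|e(s)\|\le C\|e(t_j)\|+\|u_j(s)\|,\qquad \|v_{j+1}\|^2\le CL_j\|u_j(t_{j+1})\|^2.\tag{12}$$

The conditional mean of $\omega(\chi(t),\xi[z_j])$ is $\theta(t)W(x(t),\xi[z_j])$. So $w(t)-H_t(z_j)$ is a martingale difference of norm at most $C\eta$, plus a term of norm at most $C\eta R(t)$, where
$$R(t)=\|\theta(t)-\hat\theta(t_j)\|+\|x(t)-\bar x(t)\|.$$
Set $R(t)=0$ in block $j$ outside $G_j$. Orthogonality and Cauchy–Schwarz yield
$$\mathbb E\big[\|u_j(s)\|^2;G_j\big]\le C\eta^2L_j^{-2}\Big(1+\sum_{t_j\le t<s}\mathbb ER(t)^2\Big).$$
Substituting this and (12) in (11),
$$D\le C\eta^2\sum_{s\le S}\big(\ell(s)^{-2}+\ell(s)^{-1}\mathbb ER(s)^2\big).\tag{13}$$

*4) Bounding $R$.* Work on $G_j$, with $s$ in block $j$. By the triangle inequality,
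$$\begin{aligned}R(s)\le{}&\|x(s)-\Lambda_s(\theta)\|+\|e(s)\|+\|\hat\theta(s)-\hat\theta(t_j)\|\\&+\|\Lambda_s(\theta)-\Lambda_s(\hat\theta)\|+\|\Lambda_s(\hat\theta)-\Lambda_s(\hat\theta^j)\|.\end{aligned}$$
Both profiles move by at most $2b(s)$ per session, and $\|e(t_j)\|\le CL_j^{-1/2}$ by (12). So the squares of the second and third terms are at most $C/\ell(s)$.

Summation by parts shows that (8) remains true with the nonincreasing weights $1/\ell(s)$. Apply this pathwise to $(\theta,\hat\theta)$, up to session $S$ or the first exception. Apply it also to $(\hat\theta,\hat\theta^j)$ in each block, noting that these two paths agree before the block. The weighted sums of squares of the last two terms are then at most $C\sum_{s\le S}\ell(s)^{-2}$. Thus (13) becomes
$$D\le C\eta^2\,\mathbb E\sum_{s\le S}\big(b(s)^{4/3}+b(s)^{2/3}\|x(s)-\Lambda_s(\theta)\|^2\big)\le C\eta^2I_S.\tag{14}$$
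Since $\mathbb P$ is a mixture of influenced users, Lemma 4 proves the first claim.

*5) Infinite horizon.* Let $I_\infty<\infty$, so that $b(s)\to0$. There is $c_1>0$ with $\mathbb P(\min_n\theta_n(s)\ge c_1)\to1$. Indeed, if $\sum b=\infty$ then (4) gives $\sigma^2(s)\to0$. Otherwise $\theta_n(s)\ge c_0\prod_t(1-b(t))>0$.

Let $A$ be an event of the log that has probability zero for every uninfluenced user. Condition on $z_1,\ldots,z_{J-1}$ and on the records before $t_J$, which take countably many values. This fixes $\theta(1),\ldots,\theta(t_J)$. Let the uninfluenced user follow this fixed path up to $t_J$ and use (9) afterwards. She gives those records the same positive probability, and the seed has the same conditional law.

Steps 2–4 apply to the two conditional laws, with $e=0$ up to $t_J$. If $\min_n\theta_n(t_J)\ge c_1$, the constants now depend also on $c_1$, and the sum in (14) starts at $t_J$. The bound is uniform in $S$, so it extends to events of the infinite log. Averaging over the conditioning,
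$$\mathbb P(A)\le\mathbb P\big(\min_n\theta_n(t_J)<c_1\big)+C\Big(\mathbb E\sum_{s\ge t_J}\big(b(s)^{4/3}+b(s)^{2/3}\|x(s)-\Lambda_s(\theta)\|^2\big)\Big)^{1/2}.$$
Letting $J\to\infty$ gives $\mathbb P(A)=0$.

Suppose now that there were tests of levels $2^{-i}$, $i\ge1$, all with worst-case power at least $c$. Let $A$ be the event that infinitely many of them stop. By Borel–Cantelli, $A$ has probability zero for every uninfluenced user. But $\mathbb P(A)\ge c$, a contradiction. ∎

We can now characterize the regret that detection requires.

*Theorem 4:* Assume (B), (G) and $b(s)\to0$. Let $g$ be nonincreasing with $b^{2/3}\le g\le1$. Consider the policies for which $\mathbb E\Delta(s)=O(g(s))$, uniformly over influenced users. Such policies exist, and the following hold.

1. If $\sum b(s)^{2/3}g(s)<\infty$, influence is undetectable under every one of them.
2. If $\sum b(s)^{2/3}g(s)=\infty$ and (E) holds, influence is detectable under one of them.

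*Proof:* Write $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$. By (G) and (1),
$$2\mu\|\lambda-\lambda'\|^2\le[F(\lambda,\theta)-F(\lambda',\theta)]+[F(\lambda',\theta')-F(\lambda,\theta')]\le C\|\theta-\theta'\|\,\|\lambda-\lambda'\|.$$
So $\lambda(\cdot)$ is Lipschitz, and playing $\lambda(\theta')$ against $\theta$ has regret at most $C\|\theta-\theta'\|^2$.

It follows that $\Lambda_s(\theta)=\lambda(\theta(s))$ is a reference rule, with $\|x(s)-\Lambda_s(\theta)\|^2\le\Delta(s)/\mu$. Theorem 3 gives the first claim.

Next consider the policy that plays $\lambda$ of the empirical distribution of the last
$$h=\min\{s-1,\lceil\ell(s)/(2K+2)\rceil\}$$
sought topics, with $x(1)$ arbitrary. By (B), $b(t)\le Cb(s)$ in this window. Whatever strategies were played earlier, the mean squared error of the estimate is at most $C/h+C(hb(s))^2$. The expected regret is therefore at most $C(b(s)^{2/3}+1/s)$. This is $O(g(s))$, because $\ell(s)=O(s)$.

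Overriding this policy as in Theorem 2 adds at most $Cg(s)$ to the expected regret. Since $b^2=o(b^{2/3}g)$, that theorem gives the second claim. ∎

For the algorithm of [1] itself, the threshold of Theorem 1 is exact in the strongly concave case.

*Corollary 1:* Suppose $F(\cdot,\theta)$ is strongly concave on $\mathcal D_\epsilon$, uniformly over $\theta\in\Theta$. Run the algorithm of [1] with step sizes $a(s)=a_0/(1+s^{\gamma_a})$, $1/2<\gamma_a<1$. Let $b(s)=b_0/(1+s^\gamma)$, $0<\gamma\le1$. Influence is detectable if $\gamma\le3/4$ and undetectable if $\gamma>3/4$.

*Proof:* See Appendix F. ∎

The last result needs none of (B), (G) or (E).

*Theorem 5:* If $\sum b(s)\sqrt s<\infty$, influence is undetectable under every policy. This remains true if $\xi$ is constant and known, and the level is required only against rigid users, that is, users with constant $\theta$.

*Proof:* See Appendix G. ∎

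### A. Examples

Let $b(s)=b_0/(1+s^\gamma)$ and assume (G) and (E). For $\gamma<3/2$, the tracking policy in the proof of Theorem 4 has cumulative regret $O(S^{1-2\gamma/3})$.

Now let $3/4<\gamma\le3/2$. Taking $g(s)=s^{2\gamma/3-1}$ gives detection with cumulative regret $O(S^{2\gamma/3})$. Conversely, suppose the worst-case expected cumulative regret is $O(S^\varrho)$ with $\varrho<2\gamma/3$. Summation by parts gives $I_\infty<\infty$ for the rule $\lambda$, so influence is undetectable. Table I summarizes the three regimes.

TABLE I. What detection requires, under (G) and (E).

| Exponent of $b(s)$ | Requirement |
|---|---|
| $0<\gamma\le3/4$ | The log of any click-based policy |
| $3/4<\gamma\le3/2$ | Cumulative regret with exponent $2\gamma/3$ |
| $\gamma>3/2$ | Detection is impossible |

For instance, $\gamma=1$ includes the user whose profile is a running average. She can be served with regret $O(S^{1/3})$, but establishing that she is influenced needs exponent $2/3$.

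For a finite-horizon example, take a small constant $b$ and a constant $g\in[b^{2/3},1]$. By Theorems 2 and 3, detection by session $S$, with fixed small error probabilities and total regret $O(gS)$, is possible when $\eta^2b^{2/3}gS$ is large and impossible when it is small. For a fixed strategy, Theorems 1 and 3 show that the number of sessions needed is of order $\eta^{-2}b^{-4/3}$. This last statement needs neither (G) nor (E).

## V. Summary and Discussion

We have given matching conditions for when influence can be separated from unknown drift in the model of [1]. The expectation in [1] that experiments would be needed is right in a definite range. Logs suffice when $\sum b^{4/3}$ diverges. When it converges and (G) holds, an RS must keep departing from the best strategy, by enough to make $\sum b^{2/3}\mathbb E\Delta$ diverge in the worst case.

The results concern one user and a known influence rate, and the constants are not optimized. Pooling users who share an influence law should make detection easier. Some form of (E) is necessary, since strategies cannot differ in their effect if all websites are alike. Without (G), ties between strategies may permit free experiments, and we have not determined the cost of detection in that case. In particular, we have not checked (G) for the numerical instance in [1], whose rewards are far apart.

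## Appendix

### A. Proof of Lemma 1

Almost every $P$ has the following property. For every nonempty set $J$ of topics, any $|J|+1$ or fewer rows, restricted to $J$, are affinely independent. Fix such a $P$. The mean cost
$$\bar c(\rho)=\sum_{l\ge1}\big(l^\kappa-(l-1)^\kappa\big)(1-\rho)^{l-1}$$
has $\bar c'<0$ and $\bar c''>0$ on $(0,1)$.

Adding a constant to all rewards only shifts $F$. So if the first claim fails, there is a sequence of rewards $r\to0$, profiles $\theta$, maximizers $x$ and strategies $x'\ne x$ with $F(x,\theta)-F(x',\theta)=o(\|x'-x\|^2)$. Pass to a subsequence on which $\theta$ and $x$ converge and $(x'-x)/\|x'-x\|\to d$.

Let $q_m=\max_i\partial_iF(x,\theta)-\partial_mF(x,\theta)$. Taylor's formula gives
$$\sum_mq_m(x_m'-x_m)+c\sum_n\theta_n\big((x'-x)P\big)_n^2\le o(\|x'-x\|^2).$$
Every term on the left is nonnegative, because $q_m>0$ forces $x_m=\epsilon$.

Let $J$ be the support of the limit of $\theta$, and let $\mathcal M=\{m:q_m\to0\}$. Then $d$ is supported on $\mathcal M$, $\sum d_m=0$, and $(dP)_n=0$ for $n\in J$. In the limit, $\sum_{n\in J}\theta_n|\bar c'(\rho_n)|p_{m,n}$ is the same for all $m\in\mathcal M$. So these rows, restricted to $J$, lie in a hyperplane. There are therefore at most $|J|$ of them, and they are affinely independent. This forces $d=0$, a contradiction.

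For (E), suppose that two websites differ only in their coverage of topic 1. Move mass from the one with less coverage to the other. Couple the sessions so that the only change is that topic 1 is added to some pages. If $n\ne1$, this increases $\chi_1$ and leaves the other counts unchanged. If $n=1$, it leaves $\chi_1=1$ and decreases the other counts.

In both cases $\omega_1$ increases if all topics are of type B, and decreases if all are of type A. The change is strict with positive probability. Compactness of $\Xi$ gives (E), and continuity of $W$ in $P$ preserves it nearby. □

### B. Proof of Lemma 3

The constants in this proof do not depend on $\delta$. Fix $s$ in the second window. The first window contributes nothing, because $Z(s)$ has mean zero given the past. Fix $t$ in the third window.

Condition on everything up to the end of session $s$ except $A(s)$, and suppose $n(s)\ne1$. The bit $A(s)$ does not affect when the session ends. It is therefore still Bernoulli with parameter $p=p_{m,1}$. Use superscripts $0$ and $1$ for its two values. The conditional mean of $Z(s)Y(t)$ is
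$$p(1-p)\big(\mathbb E^1\theta_1^1(t)-\mathbb E^0\theta_1^0(t)\big).$$

Let $\psi(s)$ be the change in $\omega_1(\chi(s),\xi(s))$ when the bit goes from 0 to 1. It has the sign used in the definition of $X_j$, and $|\psi(s)|\ge c$ when $T(s)=1$.

Regard $\theta^0$ and $\theta^1$ as functions of the records of sessions $s+1,\ldots,t-1$. For the same records, (3) gives
$$\theta_1^1(t)-\theta_1^0(t)=\eta\,b(s)\,\psi(s)\prod_{s<i<t}(1-b(i)).$$
At each intermediate time the two profiles differ by at most $C\eta b_j$. Their entries are at least $c_0/4$, by (5). A click-based policy chooses the same strategies in both cases.

By the chain rule, the relative entropy between the two laws of these records is at most $CL_j\eta^2b_j^2$. By Pinsker's inequality, their total variation distance is at most $C\eta b_j\sqrt{L_j}$. As the records vary, $\theta_1^0(t)$ varies by at most $2\eta b_jL_j$. Hence
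$$\big|(\mathbb E^1-\mathbb E^0)\theta_1^0(t)\big|\le C\eta^2b_j^2L_j^{3/2}\le C\delta\eta b_j.$$

Given $\mathcal F_j$, the event $\{n(s)\ne1,\ T(s)=1\}$ has probability at least $c$. Thus
$$\pm\mathbb E[Z(s)Y(t)\mid\mathcal F_j]\ge(c-C\delta)\eta b_j.$$
Take $\delta$ small, sum over the $L_j^2$ pairs $(s,t)$, and divide by $L_j$. □

### C. Proof of Proposition 1

Use the blocks of Section III with $1/b$ in place of $\ell$. Since $1/b$ has bounded increments, the first and third parts of (5) still hold, and $b_jL_j\asymp1$.

With $\psi$ as in Appendix B, write $w_1(s)=\bar w(s)+\eta\psi(s)Z(s)$. Here $\bar w(s)$ averages $w_1(s)$ over the bit $A(s)$ when $n(s)\ne1$, and equals $w_1(s)$ otherwise. Define $\bar\theta(1)=0$ and $\bar\theta(s+1)=(1-b(s))\bar\theta(s)+b(s)\bar w(s)$. Then $\bar\theta$ can be computed from the log without these bits. The difference $d=\theta_1-\bar\theta$ satisfies
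$$d(s+1)=(1-b(s))d(s)+\eta b(s)\psi(s)Z(s).$$
Replace $V_j$ by
$$L_j^{-1/2}\Big(\sum_{\text{third window}}(Y-\bar\theta)-q_j\sum_{\text{first window}}(Y-\bar\theta)\Big),$$
where the deterministic $q_j\in(0,1]$ makes the coefficient of $d(t_j)$ vanish.

For an uninfluenced user and a click-based policy, the omitted bits keep their independent Bernoulli laws given the rest of the log. The rest of the log determines every $V_j$. So the level is $\alpha$, as before.

For an influenced user, $V_j$ is a linear combination of the martingale differences $Y(t)-\theta_1(t)$ and $\psi(t)Z(t)$ in the block. The coefficients are deterministic and $O(L_j^{-1/2})$, so $V_j$ has bounded moments. For $s$ in the second window, the only term correlated with $Z(s)$ is $\psi(s)Z(s)$. Its coefficient is at least $c\eta L_j^{-1/2}$. Hence $\mathbb E[X_jV_j\mid\mathcal F_j]\ge c\eta$ when $\theta(t_j)\in\Theta$.

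The proof of Theorem 1 now gives (7) with denominator $\eta^2\sum_{s\le S}b(s)$. This bound tends to zero. □

### D. Proof of Lemma 4

All expectations are under $\mathbb P$. Let $i^*$ be the first index with $\mathcal L_i>4$, or the last index if there is none. We have $\mathbb E[\sqrt{\mathcal L_i}\mid\text{past}]=\sqrt{\mathcal L_{i-1}}(1-h_i)$, so
$$1-\mathbb E\sqrt{\mathcal L_{i^*}}=\mathbb E\sum_{i\le i^*}\sqrt{\mathcal L_{i-1}}\,h_i\le2D.$$
Also $\mathbb E\mathcal L_{i^*}\le1$. Hence $\mathbb E(1-\sqrt{\mathcal L_{i^*}})^2\le4D$.

Let $\mathcal L$ be the final likelihood ratio. Whether or not the level 4 is crossed, $(1-\mathcal L)_+\le2|1-\sqrt{\mathcal L_{i^*}}|$. Thus $\mathbb P(A)-\mathbb Q(A)\le\mathbb E(1-\mathcal L)_+\le4\sqrt D$. □

### E. Proof of Lemma 5

The Jacobian of $z\mapsto\omega(\chi,\xi[z])$ is $\operatorname{diag}(\omega)-\omega^{\mathsf T}\omega$. On vectors $d$ with $\sum d_k=0$, its quadratic form is
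$$\min_a\sum_k\omega_k(d_k-a)^2\ge\Big(\min_k\omega_k\Big)\|d\|^2.$$
Its derivatives are polynomials in $\omega$, and so are bounded. The same statements hold for $z\mapsto\xi[z]$.

Every session law gives probability at least $c$ to $\chi=(1,\ldots,1)$, and for this value $\min_k\omega_k\ge c$. So on $\bar O$ the Jacobian $D\Phi$, restricted to vectors with zero sum, is symmetric and Lipschitz, with eigenvalues in $[c,C]$. Since $\bar O$ is convex, the first claim follows.

On $\Phi(\bar O)$, the function $\sqrt f$ is a fixed constant times $\operatorname{dist}(z,\partial O)/\sqrt{\det D\Phi(z)}$, evaluated at $z=\Phi^{-1}(y)$. It is Lipschitz there and vanishes on the boundary. Its extension by zero is therefore $C$-Lipschitz. Its support lies in the simplex, which has finite volume. The second claim follows. □

### F. Proof of Corollary 1

The algorithm is click-based, so Theorem 1 covers $\gamma\le3/4$. Let $\gamma>3/4$. Constants below may depend on the two step-size sequences.

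The update is $x(s+1)=\Pi_{\mathcal D_\epsilon}[x(s)+a(s)G(s)]$, where $\Pi$ denotes Euclidean projection. By [1, Lemmas 3 and 4] and their proofs, $G(s)$ has conditional mean $\nabla F(x(s),\theta(s))$ and a uniformly bounded conditional second moment. Fix $\Lambda_1\in\mathcal D_\epsilon$ and define
$$\Lambda_{s+1}(\theta)=\Pi_{\mathcal D_\epsilon}\big[\Lambda_s(\theta)+a(s)\nabla F(\Lambda_s(\theta),\Pi_\Theta\theta(s))\big].$$
For large $s$, strong concavity makes this step a contraction in $\Lambda_s$, with factor $1-ca(s)$. So $d(s)=\|\Lambda_s(\theta)-\Lambda_s(\theta')\|^2$ satisfies
$$d(s+1)\le(1-ca(s))d(s)+Ca(s)\|\theta(s)-\theta'(s)\|^2.$$
Divide by $a(s)$ and sum. Since $1/a(s+1)-1/a(s)\to0$, and the finitely many initial steps are Lipschitz, we obtain (8).

The weights $b(t,s)$, $t<s$, sum to at most 1. Considering $t\le\sqrt s$ and $t>\sqrt s$ separately shows that each is $O(s^{-c})$. Azuma's inequality, applied to $\tilde\theta(s)$, gives $\Pr(\theta(s)\notin\Theta)\le C\exp(-cs^c)$.

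Consequently, for large $s$, the quantity $\bar d(s)=\mathbb E\|x(s)-\Lambda_s(\theta)\|^2$ satisfies
$$\bar d(s+1)\le(1-ca(s))\bar d(s)+Ca(s)^2.$$
By induction, $\bar d(s)=O(a(s))$. Both $\sum b^{4/3}$ and $\sum b^{2/3}a$ are finite, so Theorem 3 applies. □

### G. Proof of Theorem 5

Constants here may depend on the sequence $b$. Under $\mathbb P$, fix $\xi$ and draw $\theta(1)$ uniformly from $\Xi$. Under $\mathbb Q$, the user is rigid, with a profile drawn uniformly from the simplex. Since $\sum b<\infty$, all entries of $\theta(s)$ are at least $c$ under $\mathbb P$.

For a fixed log, the map $\theta(1)\mapsto\theta(S)$ is affine, with scale factor $\prod_{s<S}(1-b(s))\ge c$. So the likelihood ratio of $\mathbb P$ to $\mathbb Q$, for the log of $S$ sessions together with $\theta(S)$, is at most
$$C\prod_{s\le S}\frac{\theta_{n(s)}(s)}{\theta_{n(s)}(S)}.$$
Let $Q_n(t)=\sum_{s\le t}(\mathbf 1\{n(s)=n\}-\theta_n(s))$. By summation by parts, the logarithm of the product equals
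$$\sum_{s\le S}\sum_n\theta_n(s)\log\frac{\theta_n(s)}{\theta_n(S)}+\sum_{t<S}\sum_nQ_n(t)\log\frac{\theta_n(t)}{\theta_n(t+1)}.$$
The first sum is at most
$$C\sum_s\Big(\sum_{t\ge s}b(t)\Big)^2=C\sum_{t,t'}b(t)b(t')\min(t,t')\le C\Big(\sum_tb(t)\sqrt t\Big)^2.$$
Each $Q_n$ is a martingale with bounded increments. So the second sum has mean at most $C\sum_tb(t)\sqrt t$.

The relative entropy of $\mathbb P$ from $\mathbb Q$ is therefore bounded uniformly in $S$. By data processing, every test of level $\alpha$ against rigid users has $\mathbb P(\tau<\infty)\le C/\log(1/\alpha)$. This tends to zero with $\alpha$. □
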